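# A Square-Root Law for Exact Cloud-Edge Decoding from Norm-Bounded Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cloud-edge language models give the edge a compressed backbone and accept a loss in quality, or recover exactness by running the full model. We show that exactness can be much cheaper than the full model. Consider a causal transformer with $n$ layers and $T$ context tokens, whose forward pass evaluates on the order of $W=nT^2$ query–key units. Suppose that its components are bounded and Lipschitz with fixed constants, and that its residual branches are scaled by $1/n$. We sample the next token from exactly the full-model distribution with $W^{1/2+o(1)}$ expected unit evaluations and no key-value cache. For softmax transformers of fixed depth, with attention scores $o(\log T)$ and norms $T^{o(1)}$, the cost is $T^{1+o(1)}$. Differentiability is not required, so ReLU networks are covered. For black-box units, the exponent $1/2$ is optimal, and scores of order $\log T$ can force quadratic cost. When whole layers are the units, stable Lipschitz residual networks have optimal cost $\Theta(\sqrt n)$. Under standard smoothness conditions on the training objective, the same estimators let clients personalize an adapter for the full backbone with no error floor. The results are asymptotic, and the constants are large.

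## I. Introduction

Large language models (LLMs) are trained in the cloud, while their prompts and private data arise at the edge. An edge device can rarely afford the whole model. With $n$ layers and $T$ context tokens, a forward pass computes about $nT^2$ query–key interactions. Each later token needs about $nT$ more, provided a key-value (KV) cache is kept. Current systems respond in two ways.

*Compressed backbones:* The edge runs a smaller surrogate. The CIDERS framework of Chen et al. [1] keeps a strided subset of the layers, distills it on public data, and trains a personalized adapter, the *messenger*, on top. Its convergence bound has a term that does not decrease with the number of rounds. In its five-domain experiment, the deployed model scores 2.90% on GSM8K, against 28.20% for the full model.

*Verified drafts:* A small model proposes tokens and the full model checks them [5], [6]. The output distribution is exact, but every committed token still passes through every layer.

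Both approaches leave a basic question open: **how much of the full model must be evaluated in order to lose nothing?** Subsampling layers or keys does not answer it directly, because each later nonlinearity turns sampling noise into bias. We determine the exponent of the answer for norm-bounded Lipschitz models. Our contributions are as follows.

*A square-root law:* For fixed norm bounds and $1/n$ residual scaling, an exact token costs $T\sqrt n\,(nT)^{o(1)}$ expected unit evaluations, starting from the embeddings. If $T$ is at most polynomial in $n$, this is asymptotically less than even one cached decoding step. For fixed depth, scores $o(\log T)$ and norms $T^{o(1)}$, the cost is $T^{1+o(1)}$.

*A sharp law for layer dropping:* For Euclidean Lipschitz residual networks with sensitivity $S$, defined in Section III, an exact token costs $O(S\sqrt n)$ whole-layer evaluations. The constant is absolute.

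*Lower bounds:* Black-box exact samplers need $\Omega(T\sqrt n)$ units in the first setting and $\Omega(\min\{n,S\sqrt n\})$ layers in the second, in the worst case. With scores as large as $2\log T$, even approximate sampling can need $\Omega(T^2)$ units.

*Personalization without a floor:* For a smooth objective with bounded meta-gradients that are Lipschitz in the backbone outputs, clients converge to stationarity for the full backbone. In either regime of the square-root law, each backbone output they read costs only $(nT)^{o(1)}$ expected units.

## II. Related Works

### A. Cloud-Edge Learning and Efficient Decoding

Offsite-Tuning [2] trains an adapter through a layer-dropped emulator. FedBiOT [3] and CIDERS [1] update that emulator during federated training, and GradOT [4] compresses it so as to approximately preserve gradients. Random masking of neural differential equations has been analyzed with a bias proportional to the switching interval [8].

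Speculative and self-speculative decoding [5]–[7] preserve the target distribution through full-depth verification. For attention, Alman and Song [9] obtain inverse-polynomial error in time $T^{1+o(1)}$ when the head dimension is $O(\log T)$ and the entries are $o(\sqrt{\log T})$. They prove conditional hardness for entries of order $\sqrt{\log T}$.

### B. Multilevel Estimation and Exact Sampling

Our state estimator adapts multilevel Monte Carlo [10] and multilevel Picard approximation [11], [12]. The gradient estimator uses the randomized levels of Rhee and Glynn [13].

The closest ancestor of the square-root law is due to Nacu and Peres [14, Proposition 10]. They simulate a Lipschitz function of one coin's bias, bounded away from 0 and 1, with running-time tail $O(m^{-1/2})$. We also use their doubling factory as a subroutine.

Refining an approximation until a random decision is determined is classical [15]. Chen and Ghahramani [16] combine Gumbel noise with subsampling, allowing a small error probability. Göbel et al. [17] make approximate samplers exact through a rare expensive branch. Our whole-layer sampler uses a two-coin race [18], nested subsamples as in [14], and an exponential moment argument of Pinelis [19]. Tilted random signs also appear in recent work on exact Gaussian tilting [20].

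### C. Discussion

The multilevel methods estimate expectations, the factory bound concerns a single average, and fast attention algorithms are approximate. To our knowledge, no earlier result samples exactly from a deep nonsmooth transformer at a cost polynomially below its forward pass. Compared with [9], we handle the same order of scores with no restriction on the head dimension and no error. Our output, however, is a token and not the attention output itself.

## III. Problem Formulation

Norms of states are Euclidean, and $C$ denotes an absolute constant. Algorithms use exact real arithmetic and independent uniform random numbers.

*Full model:* Given embeddings $x_1^0,\dots,x_T^0\in\mathbb R^d$, the states are

$$
x_t^l=x_t^{l-1}+\frac an\,F_l\Big(\sum_{u\le t}\alpha_{ltu}\,\varphi_{ltu}(x_t^{l-1},x_u^{l-1})\Big),\qquad l=1,\dots,n. \tag{1}
$$

Each $(\alpha_{ltu})_{u\le t}$ is a known probability vector. A head $h:\mathbb R^d\to\mathbb R^V$ gives the next-token distribution $p=\operatorname{softmax}(h(x_T^n))$.

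In softmax attention, $\alpha_{ltu}=1/t$, the unit $\varphi_{ltu}$ returns one term of the numerator and of the denominator, and $F_l$ divides. A feed-forward layer puts all its weight on $u=t$.

**Assumption 1.** The maps $F_l$ and $\varphi_{ltu}$ take values of norm at most 1 and are 1-Lipschitz in each argument. Each logit is $a$-Lipschitz and bounded in absolute value by $B$. The constants $a\ge1$ and $B$ are known.

The bounds of 1 are a normalization, since other constants can be absorbed into $a$.

*Cost:* One evaluation of $\varphi_{ltu}$, $F_l$ or $h$ costs one unit. Put $W=nT^2$ and assume $W\ge3$. A full pass costs at most $3W$. A sampler is *exact* if its output has law $p$ for every admissible model and input.

*Whole-layer model:* To study layer dropping alone, we also consider

$$
x_l=x_{l-1}+\frac1n f_l(x_{l-1}),\qquad p=\operatorname{softmax}(h(x_n)), \tag{2}
$$

where an evaluation of $f_l$ or $h$ costs one unit.

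**Assumption 2.** Each $f_l$ takes values of norm at most $a$, is $a$-Lipschitz, and satisfies
$$\langle f_l(x)-f_l(x'),x-x'\rangle\le L\|x-x'\|^2 .$$
Each logit is 1-Lipschitz. The constants $a\ge1$ and $L\ge0$ are known. The *sensitivity* is $S=ae^L$.

*Personalized objective:* As in [1], $N$ clients learn messenger parameters $v$. Let $\Phi_i(v)$ be the expected loss of client $i$ after one minibatch look-ahead step, now measured on the full backbone (1). Put $\Phi=N^{-1}\sum_i\Phi_i$. A minibatch meta-gradient $g_i(v;z_1,\dots,z_b)$ reads $b$ backbone outputs and has mean $\nabla\Phi_i(v)$.

**Assumption 3.** The objective $\Phi$ is $\mu$-smooth and $\Phi(v_0)-\inf\Phi\le\Delta_0$. For every $v$ and minibatch, $g_i$ has norm at most $G$ and is $G$-Lipschitz in the outputs, measured in the norm $(b^{-1}\sum_j\|z_j\|^2)^{1/2}$.

*Challenges:* Each state depends on earlier states at other positions, so naive recursive subsampling multiplies the accuracy exponent at every layer. In addition, a randomized estimate can be wrong without any visible sign. Making such failures rare does not make a sampler exact.

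## IV. Methodology

The sampler estimates the logits only as accurately as the current random draw requires. A rarely used branch then cancels the effect of all undetected failures.

### A. State Estimation

Unrolling (1) writes a state as its embedding plus $a$ times an average over layers. Each term contains an average over keys. We estimate both averages recursively, using many coarse evaluations and few fine ones. For any $\theta\in(0,1]$, root-mean-square error $\varepsilon$ then costs a multiple of $\varepsilon^{-2-2\theta}$, and this exponent does not grow with depth.

Write $h^*=h(x_T^n)$. A *level-$k$ estimate* $\hat h$ is *bad* if $\|\hat h-h^*\|_\infty>2^{-k}$. We choose the accuracy so that the probability $\pi_k$ of a bad estimate is at most $1/32$.

### B. Edge Decoding Procedure

Draw independent standard Gumbel variables $\zeta_y$. Then $Y^*=\arg\max_y(h^*_y+\zeta_y)$ has law $p$. The edge refines its estimate until one token leads by a safe margin, and it needs level $k$ with probability $O(2^{-k})$.

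Let $Y$ be the output of this *fast branch*. Its bias is $e(y)=\Pr(Y=y)-p(y)$.

### C. Correction Procedure

With a small probability $\eta$, we instead compute $h^*$ and sample from $p-\frac{1-\eta}{\eta}e$. The mixture of the two branches is exactly $p$.

Computing $e$ would require averaging over all executions of the fast branch. Once $h^*$ is known, however, bad estimates can be recognized and deliberately oversampled. Lemma 9 uses this to produce an unbiased estimate $\hat e(y)$ that is small on every run.

**Algorithm 1: Exact square-root decoding**

Set $K=\lceil\frac12\log_2W\rceil$ and $\eta=2^{-K}$. Let $r$ be the least odd integer with
$$K2^{-r}\le\eta e^{-2B}/V. \tag{3}$$

1. With probability $\eta$, go to step 5.
2. Draw $\zeta$.
3. For $k=0,\dots,K-1$, let $m_k$ be the coordinatewise median of $r$ independent level-$k$ estimates. If the largest entry of $m_k+\zeta$ leads by more than $2\cdot2^{-k}$, return its index.
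4. Run the full model and return $Y^*$.
5. Run the full model. Then repeat until acceptance: draw $y\sim p$ and a fresh $\hat e(y)$, and accept $y$ with probability
$$\frac12\Big(1-\frac{(1-\eta)\,\hat e(y)}{\eta\,p(y)}\Big). \tag{4}$$

Steps 4 and 5 can run in the cloud if the prompt may be shared. All bounds include their cost.

### D. Whole-Layer Procedure

For model (2), we repeatedly pair adjacent layers, keep one of each pair at random, and double its step. The last network, with $O(S^2)$ layers, drafts a token. One acceptance test per halving corrects the draft. Most tests accept without evaluating any layer.

## V. Theoretical Analysis

We state the results here and prove them in the Appendix. For $\theta\in(0,1]$, define

$$\Lambda=2^{35}(a/\theta)^4,\qquad \Gamma=\Lambda^2(1+\Lambda/n)^n\le\Lambda^2e^{\Lambda}.$$

### A. Decoding Cost

**Theorem 1 (Square-root law).** Under Assumption 1, for every $\theta\in(0,1]$, Algorithm 1 is exact and has expected cost at most
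$$C\,\Gamma\,\big(B+\log(VW)\big)\,W^{1/2+\theta}.$$
It runs the full model with probability at most $10W^{-1/2}$.

**Corollary 2.** Exact sampling has the following expected costs.

(i) Under Assumption 1, with $a$ fixed and $B+\log V=W^{o(1)}$, the cost is $T\sqrt n\,(nT)^{o(1)}$.

(ii) Consider a softmax transformer of fixed depth with $H$ heads and no residual scaling. Suppose that:

- its scores are bounded by $\beta$ in absolute value;
- its value and feed-forward maps are bounded by $\kappa\ge1$;
- its score, value, feed-forward and logit maps are $\kappa$-Lipschitz;
- its logits are bounded by $B$ in absolute value.

If $\beta=o(\log T)$ and $H+\kappa+B+\log V=T^{o(1)}$, the cost is $T^{1+o(1)}$.

Scores and values may depend on the positions, and neither bound depends otherwise on $d$. Nothing is stored between tokens, so repeating the sampler generates exact sequences without a KV cache.

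**Theorem 3 (Layer dropping).** Under Assumption 2, there is an exact sampler with expected cost at most $C\min\{n,S\sqrt n\}$.

This bound has no logarithmic factor and does not depend on the dimension, the vocabulary or the range of the logits.

### B. Lower Bounds

The next theorem allows adaptive algorithms with unlimited computation. A query may reveal the complete description of the queried unit.

**Theorem 4.** The following bounds hold for the worst-case expected number of queries, already for $V=2$.

(i) Let $n$ and $T$ be even, with $W$ sufficiently large. Under Assumption 1 with $a=B=1$ and $\alpha_{ltu}=1/t$, every exact sampler needs at least $T\sqrt n/400$ queries.

(ii) Let $n$ be sufficiently large. Under Assumption 2 with $L=0$ and $a=S$, every exact sampler needs at least $\min\{n,S\sqrt n\}/16$ queries.

(iii) For two softmax attention layers with scores in $[0,2\log T]$ and $\kappa=O(\log T)$, sampling within total variation distance $1/10$ needs $\Omega(T^2)$ queries.

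For example, consider model (2) with $L=0$ and $a=n^{1-\gamma}$, where $0\le\gamma\le1$. The residual branches then have size $n^{-\gamma}$, and the optimal cost is $\Theta(\min\{n,n^{3/2-\gamma}\})$. Exact decoding with a vanishing fraction of the layers is possible for this class if and only if $\gamma>1/2$.

### C. Convergence Analysis

**Theorem 5.** Under Assumptions 1 and 3, a client can compute an unbiased estimate of $\nabla\Phi_i(v)$ with second moment at most $45G^2$. It uses at most two evaluations of $g_i$ and $Cb\,\Gamma W^\theta\log^3W$ expected backbone units.

If the server averages one independent estimate per client and takes a gradient step of suitable constant size, then after $R$ rounds
$$
\frac1R\sum_{j<R}\mathbb E\|\nabla\Phi(v_j)\|^2\le\frac{2\mu\Delta_0}{R}+19G\sqrt{\frac{\mu\Delta_0}{NR}}.
$$

The bound concerns the full backbone and tends to zero. In both regimes of Corollary 2, a client spends $bW^{o(1)}$ backbone units per round, whatever the target accuracy.

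## VI. Conclusion

For norm-bounded Lipschitz transformers in the regimes of Corollary 2, an exact token costs the square root of a forward pass, up to a subpolynomial factor. The exponent is optimal for black-box units, and for whole layers the law is sharp up to a constant. In these regimes, evaluating a vanishing fraction of the backbone need not change the decoding distribution or the objective being learned.

## Appendix: Detailed Derivations of Theoretical Analysis

### A. Definitions

Fix $\theta\in(0,1]$. A vector $z$ has *price* at most $P$ if, for every $\varepsilon\in(0,1]$, a randomized procedure of expected cost at most $P\varepsilon^{-2-2\theta}$ returns $\hat z$ with $\mathbb E\|\hat z-z\|^2\le\varepsilon^2$. We assign price 1 to known vectors. Separate calls use independent randomness.

We use one external result.

**Doubling factory** [14, Theorem 1]. There is an algorithm that turns independent coins of unknown bias $\pi\in[0,1/4]$ into a coin of bias exactly $2\pi$. The number of input coins has exponential tails, uniformly in $\pi$.

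Composing it four times gives a $16\pi$-coin for $\pi\le1/32$, using at most $C$ input coins in expectation.

### B. Basic Lemmas

**Lemma 6 (Averaging).** Let $z=\sum_j\alpha_jz_j$, where $\alpha$ is a known probability vector and $\|z_j\|\le1$. If $z_j$ has price $P_j$, then $z$ has price at most $2^{14}\theta^{-2}\bar P$, where $\bar P=\sum_j\alpha_jP_j$.

*Proof.* Let $Z_k(j)$ estimate $z_j$ with accuracy $2^{-k}$, and put $Z_{-1}(j)=0$. For $J\sim\alpha$, define $D_k=Z_k(J)-Z_{k-1}(J)$. Minkowski's inequality gives $\mathbb E\|D_k\|^2\le9\cdot4^{-k}$.

Set $I=\lceil\log_2(2/\varepsilon)\rceil$. For each $k=0,\dots,I$, average
$$N_k=\big\lceil(6/\theta)\,2^{(2+\theta)(I-k)}\big\rceil$$
independent copies of $D_k$, and add these averages. The expectations telescope, so the bias has norm at most $2^{-I}$. Since $\sum_{j\ge0}2^{-\theta j}\le2/\theta$, the variance is at most
$$\sum_k\frac{9\cdot4^{-k}}{N_k}\le\frac{3\theta}{2}\,4^{-I}\sum_k2^{-\theta(I-k)}\le3\cdot4^{-I}.$$
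The mean square error is therefore at most $4\cdot4^{-I}\le\varepsilon^2$. The expected cost is at most
$$\sum_k\frac{12}{\theta}2^{(2+\theta)(I-k)}\cdot2\bar P\,2^{(2+2\theta)k}\le\frac{48\bar P}{\theta^2}\,2^{(2+2\theta)I}.$$
Now use $2^I\le4/\varepsilon$ and $48\cdot4^4<2^{14}$. ∎

**Lemma 7 (Lazy test).** Suppose we can draw independent copies of $X$, where $|X|\le\varepsilon\le1/8$ and $\varepsilon>0$ is known. Then we can accept with probability exactly $(1-\varepsilon)/(1+\mathbb EX)$, using at most $3\varepsilon$ copies in expectation.

*Proof.* Put $\rho=2\varepsilon/(1+\varepsilon)$. In each round, accept with probability $1-\rho$. Otherwise draw $X$, reject with probability $(X+\varepsilon)/(2\varepsilon)$, and start a new round if there is no rejection. The acceptance probability is
$$\frac{1-\rho}{1-\rho+\rho(\mathbb EX+\varepsilon)/(2\varepsilon)}=\frac{1-\varepsilon}{1+\mathbb EX}.$$
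The expected number of copies is at most $\rho/(1-\rho)\le3\varepsilon$. ∎

### C. Key Lemmas

**Lemma 8 (Price of a state).** Under Assumption 1, every $x_t^l$ has price at most $P_l=\Lambda(1+\Lambda/n)^l$.

*Proof.* The claim holds for $l=0$. Assume it for the layers below $l$, and let $1\le j\le l$.

To estimate $\varphi_{jtu}(x_t^{j-1},x_u^{j-1})$, estimate both arguments with accuracy $\varepsilon/2$ and apply the unit. This has price at most $2\cdot2^4P_{j-1}+1\le33P_{j-1}$. By Lemma 6 and one evaluation of $F_j$, the branch
$$b_j=F_j\Big(\sum_u\alpha_{jtu}\varphi_{jtu}(x_t^{j-1},x_u^{j-1})\Big)$$
has price at most $2^{20}\theta^{-2}P_{j-1}$.

Put $b_j=0$ for $j>l$, so that $x_t^l=x_t^0+a\cdot n^{-1}\sum_{j\le n}b_j$. Apply Lemma 6 again, with accuracy $\varepsilon/a$. The price of $x_t^l$ is at most
$$1+2^{34}(a/\theta)^4\Big(1+\frac1n\sum_{j=0}^{l-1}P_j\Big)\le\Lambda\Big(1+\frac1n\sum_{j=0}^{l-1}P_j\Big)=P_l,$$
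where the equality is a geometric sum. ∎

**Lemma 9 (A bounded estimate of the bias).** Suppose a level-$k$ estimate has expected cost $c_k$ and $\pi_k\le1/32$. Given $h^*$ and $y$, one can generate $\hat e(y)$ with
$$\mathbb E\,\hat e(y)=e(y),\qquad|\hat e(y)|\le K2^{-r}\ \text{ almost surely},$$
at expected cost at most $Cr\sum_{k<K}c_k$.

*Proof.* Regard $\zeta$ and all $Kr$ estimates as drawn in advance. Together with $h^*$, they determine $Y$ and $Y^*$. Let $A_k\subseteq\{1,\dots,r\}$ index the bad estimates at level $k$, and say that level $k$ *fails* if $|A_k|>r/2$.

At a level that does not fail, $\|m_k-h^*\|_\infty\le2^{-k}$, so any token returned there is $Y^*$. Hence $Y=Y^*$ when no level fails. Define
$$\Psi=\frac{\mathbf 1\{Y=y\}-\mathbf 1\{Y^*=y\}}{\text{number of failing levels}},$$
with $\Psi=0$ if none fails. Then $|\Psi|\le1$ and
$$e(y)=\sum_{k<K}\ \sum_{|A|>r/2}\mathbb E\big[\Psi\,\mathbf 1\{A_k=A\}\big]. \tag{5}$$

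Since $h^*$ is known, testing whether a fresh level-$k$ estimate is bad gives a $\pi_k$-coin. Generate $\hat e(y)$ as follows.

1. Choose $k$ and a subset $A\subseteq\{1,\dots,r\}$ uniformly. Return 0 if $|A|<r/2$.
2. For each $i\in A$, flip a $16\pi_k$-coin using the factory. On tails, return 0. On heads, draw fresh level-$k$ estimates until one is bad, and put it in slot $(k,i)$.
3. Fill all other slots and draw $\zeta$ from their original laws.
4. Return $K2^r16^{-|A|}\,\Psi\,\mathbf 1\{A_k=A\}$.

Step 2 is completed with probability $(16\pi_k)^{|A|}$, and the slots it fills have their original laws conditioned on being bad. The factor $16^{-|A|}$ restores the original probability $\pi_k^{|A|}$. The factor $K2^r$ cancels the probability of choosing $(k,A)$. The mean is therefore (5). A nonzero output has modulus at most $K2^r16^{-r/2}=K2^{-r}$.

By Wald's identity, each factory call costs at most $Cc_k$. If $\pi_k>0$, each search for a bad estimate costs $c_k/\pi_k$ in expectation and is started with probability at most $16\pi_k$. If $\pi_k=0$, it is never started. Step 3 costs at most $r\sum_kc_k$. ∎

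**Lemma 10 (One halving).** Under Assumption 2, let $M=2^{14}S^2$, $t\le1/M$ and $mt\le1+1/M$. Take a network of $2m$ layers with step $t/2$ and output law $p'$. Keep one layer of each consecutive pair, uniformly and independently, with step $t$. Let $p''$ be the resulting random output law.

For each $y$, using $4m$ layer evaluations and two head evaluations, one can generate $X$ with
$$\mathbb EX=\frac{\mathbb E\,p''(y)}{p'(y)}-1,\qquad|X|\le16S\sqrt t.$$

*Proof.* For a pair $f,f'$, put $\psi(x)=x+\frac t2(f+f')(x)$. Its Lipschitz constant is at most $\sqrt{1+2Lt+a^2t^2}\le e^{\lambda}$, where $\lambda=Lt+a^2t^2/2$.

The two fine steps differ from $\psi$ by at most $a^2t^2/4$. The coarse step is $\psi\pm\frac t2(f-f')$. Let $d_j$ be the difference of the two states after $j$ pairs. Given the past, its two possible values are
$$d_j^\pm=u_j\pm w_j,\qquad\|u_j\|\le e^\lambda\|d_{j-1}\|+a^2t^2/4,\qquad\|w_j\|\le at.$$

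Set $\Delta=2S\sqrt t$, $q_j=e^{\lambda(m-j)}/\Delta$ and $U_j=\cosh(q_j\|d_j\|)$. Since $m\lambda\le L+(L+a^2)/M\le L+\log2$, we have $q_j\le1/(a\sqrt t)$. Convexity of $s\mapsto\cosh\sqrt s$ gives
$$\tfrac12\big(\cosh\|u+w\|+\cosh\|u-w\|\big)\le\cosh\|u\|\cosh\|w\|.$$
Also, $\cosh(s+s')\le e^{s'}\cosh s$ for $s,s'\ge0$, and $\cosh s\le e^{s^2/2}$. Hence the two possible values of $U_j$ satisfy
$$\tfrac12(U_j^++U_j^-)\le U_{j-1}\exp\big(at^{3/2}/4+t/2\big)\le U_{j-1}e^{3t/4}.$$

Now choose the signs sequentially, with probabilities $U_j^\pm/(U_j^++U_j^-)$. This takes four layer evaluations per pair. The likelihood ratio of fair signs to these signs is
$$\ell=\prod_{j\le m}\frac{U_j^++U_j^-}{2U_j}\le\frac{e^{3mt/4}}{U_m}\le2e\cdot e^{-\|d_m\|/\Delta}.$$
Return $X=\ell\,(p''(y)/p'(y)-1)$, which has the required mean.

Log-probabilities are 2-Lipschitz in the state. With $s=\|d_m\|$ and $\Delta\le1/4$, it follows that
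$$|X|\le2e\cdot e^{-s/\Delta}\cdot2se^{2s}\le4e\,s\,e^{-s/(2\Delta)}\le8\Delta.\qquad∎$$

**Lemma 11 (Reading signs).** Let $\sigma_1,\dots,\sigma_D$ be independent uniform signs with sum $\Sigma$, and let $Z=|\Sigma|/\sqrt D$. Suppose an algorithm adaptively reads $Q$ of them and outputs $Y\in\{0,1\}$ with
$$\Pr(Y=1\mid\sigma)=(1+e^{-\nu Z})^{-1},\qquad0<\nu\le1/2.$$
If $D$ exceeds an absolute constant, then $\mathbb EQ\ge\nu D/8$.

*Proof.* Let $\Sigma'$ be the sum of the signs read. Given the transcript and the internal randomness, the unread signs remain independent and uniform. The conditional mean of $\Sigma^2-D$ is therefore $\Sigma'^2-Q$. This gives $\mathbb E\Sigma'^2=\mathbb EQ$ and
$$D\,\mathbb E[Y(Z^2-1)]=\mathbb E[Y(\Sigma'^2-Q)]\le\mathbb EQ.$$

For $s\ge0$, the quantity $(1+e^{-s})^{-1}-\frac12-\frac s4$ lies in $[-s^3/48,0]$. Since $\mathbb EZ^2=1$,
$$\mathbb E[Y(Z^2-1)]\ge\frac\nu4\big(\mathbb EZ^3-\mathbb EZ\big)-\frac{\nu^3}{48}\mathbb EZ^5.$$
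We have $\mathbb EZ^5\le(\mathbb EZ^4\,\mathbb EZ^6)^{1/2}\le\sqrt{45}<7$. By this moment bound and the central limit theorem, $\mathbb EZ^3-\mathbb EZ\to\sqrt{2/\pi}>0.7$. For large $D$, the right side is thus at least $\nu(0.175-7/192)\ge\nu/8$. ∎

### D. Proofs of the Main Results

*Proof of Theorem 1.* For a level-$k$ estimate, estimate $x_T^n$ with accuracy $2^{-k}/(6a)$ and apply $h$. Chebyshev's inequality gives $\pi_k\le1/36$, and Lemma 8 gives
$$c_k\le(6a)^4P_n2^{(2+2\theta)k}+1\le\Gamma\,2^{(2+2\theta)k}.$$

We first prove exactness. Since $p(y)\ge e^{-2B}/V$, Lemma 9 and (3) give $|\hat e(y)|\le\eta p(y)$. Thus (4) is a probability. One trial of step 5 outputs $y$ with probability
$$\tfrac12\big(p(y)-\tfrac{1-\eta}{\eta}e(y)\big).$$
These numbers sum to $1/2$, because $\sum_ye(y)=0$. The output law of the algorithm is therefore
$$(1-\eta)(p+e)+\eta\big(p-\tfrac{1-\eta}{\eta}e\big)=p.$$

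We next bound the cost. Let $\delta$ be the gap between the two largest entries of $h^*+\zeta$. Token $y$ leads by more than $s$ exactly when it still wins after its logit is lowered by $s$. Hence
$$\Pr(\delta>s)=\sum_y\frac{p(y)e^{-s}}{p(y)e^{-s}+1-p(y)}\ge e^{-s},$$
so $\Pr(\delta\le s)\le s$.

A level fails with probability at most $2^r32^{-r/2}\le2^{-r}\le2^{-K}$. The fast branch continues past level $k-1$ only if that level fails or $\delta\le8\cdot2^{-k}$. It therefore reaches level $k$ with probability at most $9\cdot2^{-k}$, where level $K$ means step 4. This event is independent of the estimates drawn at level $k$.

Step 5 uses one full pass and two trials in expectation. By Lemma 9 and $\eta=2^{-K}$, the total expected cost is at most
$$C\Big(r\sum_{k<K}2^{-k}c_k+2^{-K}W\Big)\le Cr\,\Gamma\,W^{1/2+\theta}.$$
Finally, $r\le C(B+\log(VW))$, and a full pass has probability at most $9\cdot2^{-K}+\eta\le10W^{-1/2}$. ∎

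*Proof of Corollary 2.* For (i), take $\theta=(\log W)^{-1/5}$. Then $\Gamma W^\theta=\exp(O((\log W)^{4/5}))$.

For (ii), let head $i$ have score $s_i$ and value $v_i$, including its output projection. Take $\varphi=(e^{s_i}v_i,e^{s_i})_{i\le H}$, $\alpha_{ltu}=1/t$, and
$$F\big((N_i,D_i)_{i\le H}\big)=\sum_i\frac{\Pi(N_i)}{\max\{D_i,e^{-\beta}\}},$$
where $\Pi$ projects onto the ball of radius $\kappa e^\beta$. Neither the projection nor the maximum changes the true attention output. A feed-forward layer is one unit followed by such a projection.

The maps $\varphi$ and $F$ are bounded and Lipschitz, with constants $a_1,a_2\ge\kappa$ of size $(2H\kappa e^\beta)^{O(1)}$. Replace them by $\varphi/a_1$ and $F(a_1\,\cdot)/(a_1a_2)$. Assumption 1 then holds with $a=na_1a_2=T^{o(1)}$. Taking $\theta=1/\log W$ gives $W^\theta=e$ and $\Gamma\le(1+\Lambda)^{n+2}=T^{o(1)}$. ∎

*Proof of Theorem 3.* Put $M=2^{14}S^2$. If $n\le2M$, run the full network, which costs $O(\min\{n,S\sqrt n\})$. Otherwise let $k=\lfloor\log_2(n/M)\rfloor$. Append zero layers until the depth $n'$ is a multiple of $2^k$, keeping the step $1/n$. Then $n'/n\le1+1/M$.

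Call this network $\mathcal N_0$, and obtain $\mathcal N_i$ from $\mathcal N_{i-1}$ by a random halving. The network $\mathcal N_i$ has step $t_i=2^i/n\le1/M$ and $n'/2^i\le2/t_i$ layers. Let $p_i$ be its output law, and put
$$R_i(y)=\frac{\mathbb E[p_i(y)\mid\mathcal N_{i-1}]}{p_{i-1}(y)},\qquad\varepsilon_i=16S\sqrt{t_i}.$$
We have $\varepsilon_i\le1/8$ and $\sum_i\varepsilon_i\le\frac18(1-2^{-1/2})^{-1}<\frac12$.

In one trial, draw the networks, which needs no layer evaluation, and then draw $y\sim p_k$. For each $i$, apply Lemma 7 to the estimator of Lemma 10 for $\mathcal N_{i-1}$, using fresh randomness. Test $i$ accepts with probability $(1-\varepsilon_i)/R_i(y)$. Output $y$ if all tests accept, and otherwise start a new trial.

The ratio $R_i(y)$ is determined by $\mathcal N_{i-1}$, so $p_i(y)/\prod_{j\le i}R_j(y)$ is a martingale in $i$. A trial therefore outputs $y$ with probability $p(y)\prod_i(1-\varepsilon_i)$. The sampler is exact, and each trial succeeds with probability at least $1/2$.

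The draft network has at most $4M$ layers, so one trial has expected cost at most
$$CM+C\sum_i\frac{\varepsilon_i}{t_i}\le CM+CS\sqrt n\sum_{i\ge1}2^{-i/2}\le CS\sqrt n.$$
Here $S\sqrt n\le n$, and Wald's identity completes the proof. ∎

*Proof of Theorem 4.* In (i) and (ii), take scalar states, zero inputs and logits $(|x|,0)$, truncated at 1 in (i). Each query reveals at most one hidden sign.

(i) Let every $F_l$ clip to $[-1,1]$. For $l\le n/2$, $T/2\le t<T$ and $u\le T/2$, let $\varphi_{ltu}$ be the constant $(t/T)\sigma_{ltu}$. For $l>n/2$ and $u<T$, let $\varphi_{lTu}$ return its second argument, clipped to $[-1,1]$. All other units are zero.

There are $D=nT^2/8$ signs. No clipping or truncation is active, and
$$x_T^n=\frac{\Sigma}{2nT^2}=\frac{\Sigma}{16D}.$$
Lemma 11 with $\nu=1/(16\sqrt D)$ gives at least $\sqrt D/128\ge T\sqrt n/400$ queries on average over the signs, and hence for some choice of them.

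(ii) Let $f_l\equiv S'\sigma_l$, where $S'=\min\{S,\sqrt n/2\}$. Apply Lemma 11 with $D=n$ and $\nu=S'/\sqrt n$.

(iii) Let $T\ge16$, and hide bits $b_{tu}$ for $2\le u\le t\le T$. The two layers write to separate coordinates. In both, key 1 has score $2\log T$ and value 0, and every other key has value 1.

In the first layer, key $u\ge2$ has score $2b_{tu}\log T$. The output $o_t$ is at most $1/T$ if row $t$ is zero, and at least $1/2$ otherwise. In the second layer, key $u\ge2$ has score $2\chi(o_u)\log T$, where $\chi$ rises linearly from 0 at $1/4$ to 1 at $1/2$ and is constant outside that interval. The output $o$ at position $T$ is at most $1/T$ if all bits vanish, and at least $1/2$ otherwise.

With logits $(8o,0)$, the token probabilities in these two cases differ by more than $0.35$. A sampler with error $1/10$ must separate them by at least $0.15$. Couple its runs on the zero instance and on an instance with a single nonzero bit. The runs agree until that bit is queried. On the zero instance, each of the $T(T-1)/2$ bits is therefore queried with probability at least $0.15$. ∎

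*Proof of Theorem 5.* Fix a minibatch, and take $K$ as in Algorithm 1. For $k<K$, let $g^{(k)}$ be $g_i$ evaluated on state estimates of accuracy $2^{-k}$. Let $g^{(K)}$ use the exact states, and put $g^{(-1)}=0$. Assumption 3 gives
$$\mathbb E\|g^{(k)}-g^{(k-1)}\|^2\le9G^24^{-k}.$$

Choose $k\in\{0,\dots,K\}$ with probability $\omega_k$ proportional to $(k+1)^24^{-k}$. The normalizing constant lies in $[1,3]$. Return $(g^{(k)}-g^{(k-1)})/\omega_k$. Its mean telescopes to $g^{(K)}$, and its second moment is at most $27G^2\sum_k(k+1)^{-2}\le45G^2$. By Lemma 8, its expected cost is at most
$$\sum_{k\le K}(k+1)^24^{-k}\cdot2b\Gamma\,2^{(2+2\theta)k}+(K+1)^24^{-K}\cdot3bW\le Cb\,\Gamma W^\theta\log^3W.$$

The server's average is unbiased, with variance at most $s^2=45G^2/N$. For a step $\tau\le1/\mu$, smoothness gives
$$\mathbb E\Phi(v_{j+1})\le\mathbb E\Phi(v_j)-\frac\tau2\mathbb E\|\nabla\Phi(v_j)\|^2+\frac{\mu\tau^2s^2}{2}.$$
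Summing over rounds bounds the average squared gradient by $2\Delta_0/(\tau R)+\mu\tau s^2$. Take $\tau=\min\{1/\mu,\sqrt{2\Delta_0/(\mu s^2R)}\}$ and use $2\sqrt{90}<19$. ∎

### E. Discussion of the Results

*Size of the constants:* The factor $\Gamma$ is very large, even for moderate $a$. We claim no speedup for present-day models and report no experiments.

*Cost model:* A unit includes its query, key and value projections, which a dense implementation shares between pairs. The sampler needs random access to the weights, so it does not hide the model from the edge.

*Scope of optimality:* Theorem 4(i) and (ii) concern one token, black-box units and a nonsmooth head. They do not exclude faster samplers for smooth models, for shared weights, or for whole sequences. Whether the subpolynomial factor in Corollary 2 can be removed remains open.
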